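# Unrecorded covariates in stochastic blockmodels: unique factorization and reflection groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockmodel with a discrete nodal covariate is itself a blockmodel with more blocks. We ask whether this step can be undone: does the network determine the covariates when nobody has recorded them? If the covariates enter through a single index, it does. We prove a unique factorization theorem that allows an unknown link function, nonparametric latent heterogeneity, and any dependence that leaves all combinations of types and covariates possible. If the strength of homophily may vary with the latent types, factorization can fail, and we classify the possible logical relations among covariates. The binary ones are the mirrors of a finite reflection group acting on the spectral embedding, and every such group occurs. Covariates with three or more levels vary freely. Finally, we recover the unrecorded single-index covariates of every node in polynomial time whenever the average degree grows faster than $\log n$.

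## 1. Introduction

### 1.1. Motivation

People who share a gender, an occupation or a residence tend to be linked, and much of network econometrics aims to separate this homophily from latent heterogeneity. Mele, Hao, Cape and Priebe (2023) do so in the stochastic blockmodel (SBM)

$$P_{ij}=h\big(B_{\tau_i\tau_j}+\beta\,\mathbf 1\{Z_i=Z_j\}\big),\tag{1}$$

where $\tau_i$ is one of $K$ latent blocks, $Z_i$ is a binary covariate and $h$ is a known link. They view (1) as an SBM with $2K$ blocks, fit that SBM from the adjacency matrix, and read off $\beta$ by comparing two entries of the fitted matrix. Their central limit theorem holds along a suitable sequence of relabelings of the blocks. To find the relabeling in practice, they group blocks with equal diagonal entries and label each block by its majority value of $Z$.

The covariate therefore enters only at the last step, which raises the question of whether it is needed at all. Could two researchers, using different covariates and different links, both fit the same network exactly and give incompatible accounts of it? The answer also determines what is revealed when a network is released with its nodal attributes removed.

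### 1.2. Overview of the contributions

We make three contributions.

First, we show that incompatible accounts are impossible in the single-index model (Theorem 1). Any two covariates that fit a network separately either coincide or are two coordinates of a common product structure. Consequently the network determines the number of covariates, their values and the latent types, unless the latent part itself contains a covariate. The link need not be known. The result covers several covariates, any number of levels, differential homophily of a common sign, and continuous latent types.

Second, we let $\beta$ depend arbitrarily on the pair of latent types, keeping only its sign (Theorem 2). Incompatible accounts now exist, already with six blocks. We prove that each binary covariate acts as a reflection on an eigenspace of the probability matrix. The possible joint ranges of the covariates are therefore given by Coxeter's list of finite reflection groups. It follows that at most $1/\gamma$ covariates can have an effect of at least $\gamma$ on every link probability, however complex the latent structure is.

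Third, we construct an estimator that recovers the single-index covariates exactly from one network (Theorem 3). Procedures designed for observed covariates can then be run without them.

Existing work on (1) and its extensions mostly takes the covariates as data. Hehir, Niu and Slavković (2022) recover the latent blocks. Kitamura and Laage (2024) allow nonseparable effects. Zeleneev (2026) allows nonparametric heterogeneity with a known link, and Gao (2020) allows an unknown link with scalar heterogeneity. Mu et al. (2022) study an algorithm that uses only the adjacency matrix, but it again groups blocks by their diagonal entries. For unobserved attributes, Allman, Matias and Rhodes (2011) identify the blocks of an SBM, not their factorization. Latouche, Birmelé and Ambroise (2011) obtain generic identification of independent binary attributes under a logistic link, and Rohe and Zeng (2023) identify independent leptokurtic factors in a bilinear model. Theorem 1 requires neither independence, genericity nor a known link.

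Several of our ideas have relatives elsewhere. Wang and Jordan (2024) use product supports in place of independence in representation learning. Theorem 1 resembles unique factorization for Cartesian products of graphs (Sabidussi, 1960). Involutions that cut a graph in two are known to lead to Coxeter groups (Davis, 2008, Chapter 3; Marc, 2017). Our setting supplies no such graph, and we obtain the reflections from the Perron–Frobenius theorem instead. The first stage of our estimator combines spectral truncation (Chatterjee, 2015) with neighborhood smoothing (Zhang, Levina and Zhu, 2017), for which Zeleneev (2026) gives a uniformly consistent version.

## 2. Background and methodology

### 2.1. Kernels and blockmodels with covariates

A *kernel* is a continuous symmetric function $W$ on $\mathcal X\times\mathcal X$, where $\mathcal X$ is a compact metric space and no two points have the same row $W(u,\cdot)$. The last condition can always be met by merging points. Then

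$$d(u,u')=\max_v|W(u,v)-W(u',v)|$$

is a metric that induces the topology of $\mathcal X$, and all rows are 1-Lipschitz for it. A kernel with values in $[0,1]$ generates a network through

$$U_i\overset{iid}{\sim}\mu,\qquad A_{ij}\mid U\overset{ind}{\sim}\mathrm{Bernoulli}\big(\rho_nW(U_i,U_j)\big),\quad i<j.$$

Here $\mu$ has support $\mathcal X$ and $\rho_n\le1$ is a known sparsity factor. An $N$-block SBM is the case $|\mathcal X|=N$. The laws of these networks determine the law of the array $(W(U_i,U_j))_{i\ne j}$ (Borgs, Chayes and Lovász, 2010). Since the $U_i$ are dense, they determine $(\mathcal X,W)$ up to relabeling.

The model with $r$ covariates has $\mathcal X=\mathcal T\times[m_1]\times\dots\times[m_r]$, with all $m_t\ge2$, and

$$W\big((\tau,z),(\tau',z')\big)=h\Big(B(\tau,\tau')+\sum_{t=1}^r\beta_{t,z_t}\mathbf 1\{z_t=z'_t\}\Big).\tag{2}$$

The link $h$ is continuous and strictly increasing, and $B$ is a kernel on $\mathcal T$. For each $t$, the coefficients $\beta_{t,a}$ are all positive or all negative.

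Full support of $\mu$ is an overlap condition, and it is the only restriction on the dependence between types and covariates. Some such condition is unavoidable. If $Z$ may be a function of $\tau$, then any $\beta$ can be absorbed into $B$.

### 2.2. Two notions of an unrecorded covariate

A *split* of $\mathcal X$ is a homeomorphism $u\mapsto(\tau_u,Z_u)$ onto a product $\mathcal T\times[m]$ with $m\ge2$. The sets on which $Z$ is constant are its *levels*. The sets on which $\tau$ is constant are its *fibers*.

We call $Z$ an **index covariate** if, for some split,

$$W(u,v)=\begin{cases}\phi_a\big(V(\tau_u,\tau_v)\big)&\text{if }Z_u=Z_v=a,\\ V(\tau_u,\tau_v)&\text{if }Z_u\ne Z_v.\end{cases}\tag{3}$$

Each $\phi_a$ must be continuous and strictly increasing on the range of $V$, with $\varepsilon(\phi_a(y)-y)>0$ for a common sign $\varepsilon=\pm1$. Every covariate in (2) is an index covariate: place the other covariates in $\tau$ and take $\phi_a=h(h^{-1}(\cdot)+\beta_{t,a})$. The definition involves no link, and it is unaffected by continuous strictly increasing transformations of $W$. A kernel is *irreducible* if it has no index covariate.

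We call $Z$ an **interactive covariate** if, for some split and some sign $\varepsilon$,

$$W(u,v)=V(\tau_u,\tau_v)+D(\tau_u,\tau_v)\,\mathbf 1\{Z_u=Z_v\},\qquad \varepsilon D>0.\tag{4}$$

This is model (1) with a coefficient that depends on the pair of types but keeps its sign.

In both cases we identify covariates that induce the same partition of $\mathcal X$.

### 2.3. The problem in a 6-block SBM

Let the blocks be the six rankings of three items, and let $W=(4-k)/5$ for two rankings that disagree on $k$ pairs. Let $Z$ record whether item 1 is ranked above item 2, and let a fiber consist of two rankings that differ by exchanging these items. Indexing the fibers by the position of item 3, equation (4) holds with

$$V=\frac15\begin{pmatrix}3&2&1\\2&1&2\\1&2&3\end{pmatrix},\qquad D=\frac15\begin{pmatrix}1&1&1\\1&3&1\\1&1&1\end{pmatrix}.$$

Apart from one entry of $D$, this is model (1) with the identity link. By symmetry, the other two pairwise comparisons fit equally well, each with its own three latent blocks. No product structure has two of them as coordinates, because 4 does not divide 6. The three covariates also take only six of their eight joint values, since rankings are transitive.

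Theorem 1 shows that this cannot happen for index covariates. Theorem 2 finds all joint ranges of this kind.

## 3. Identification and asymptotic theory

### 3.1. Main theoretical result

**THEOREM 1. Unique factorization.** *Let $W$ be any kernel.*

1. *An index covariate has only one sign, one system of fibers and one family $(\phi_a)$.*
2. *If $Z^1,\dots,Z^r$ are distinct index covariates, there is a homeomorphism $(\tau,Z^1,\dots,Z^r)$ from $\mathcal X$ onto a product $\mathcal T\times[m_1]\times\dots\times[m_r]$. The fibers of $Z^t$ are obtained by varying the coordinate $Z^t$ alone.*
3. *If, in addition, each $Z^t$ has $\phi_a=h(h^{-1}(\cdot)+\beta_{t,a})$ for the same link $h$, then $W$ has the form (2) with all $r$ covariates and these coefficients.*
4. *If $W$ has the form (2) with $B$ irreducible, its index covariates are exactly the $r$ covariates in (2). Two such representations have the same covariates and latent types up to relabeling, even if their links differ. If the links agree, so do $B$ and the coefficients.*

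The proof is in Appendix A.1.

Irreducibility is mild. It holds whenever $\mathcal T$ is connected. It also holds for $K\ge3$ blocks if the entries of $B$ above the diagonal are distinct, because (3) forces a tie among them. When it fails, the latent part contains a trait that itself satisfies (3), and parts 1–3 still apply.

The common sign of the coefficients cannot be dropped. Take $W(u,v)=h(u+v)$ on $\{0,\dots,5\}$. Writing $u=2\tau+Z$ gives differential homophily with coefficients $(-1,1)$, while $u=\tau'+3Y$ gives coefficients $(-3,3)$. Again no product has both binary variables as coordinates. This example adapts the identity $(1+x)(1+x^2+x^4)=(1+x^3)(1+x+x^2)$, used by Nakayama and Hashimoto (1950).

### 3.2. Homophily that varies with the latent types

A *root system* is a finite set $\Phi$ of unit vectors in a Euclidean space that is preserved by the reflection in the *mirror* $\alpha^\perp$ for each $\alpha\in\Phi$. These reflections generate a finite group $\Gamma$. The mirrors cut the space into *chambers*, on which $\Gamma$ acts simply transitively. Adjacent chambers are exchanged by the reflection in their common wall (Humphreys, 1990, Chapter 1).

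**THEOREM 2. Covariates are mirrors.** *Let $W$ be any kernel. Its interactive covariates are the union of an increasing sequence of finite families; in an SBM, one finite family contains them all. For each family $\mathcal C$ there are a root system $\Phi$ in a space $E$, with group $\Gamma$, and a continuous map $x:\mathcal X\to E$ avoiding the mirrors, with the following properties.*

1. *The binary members of $\mathcal C$ are exactly the functions $u\mapsto\operatorname{sgn}\langle\alpha,x(u)\rangle$, one for each mirror.*
2. *Let $Y^1,\dots,Y^q$ be the other members, with $m_1,\dots,m_q\ge3$ levels. Every combination of a chamber for $x(u)$ and values of $Y^1_u,\dots,Y^q_u$ occurs. In an $N$-block SBM, $|\Gamma|\,m_1\cdots m_q$ divides $N$.*
3. *If a binary member is an index covariate with $\phi_1=\phi_2$, its mirror is perpendicular to all the others.*

*Moreover, for any choice of representations (4), the sum over all interactive covariates satisfies*

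$$\sum_Z\min|D_Z|\le\max W-\min W.\tag{5}$$

*Conversely, every finite reflection group $\Gamma$ is the group of all the interactive covariates of a random dot product graph with $|\Gamma|$ blocks.*

The proof is in Appendix A.2.

The space $E$ is spanned by eigenfunctions of $W$. In an SBM, $x(u)$ is a linear image of the latent position of block $u$ in the spectral embedding.

By Coxeter's classification, the binary covariates fall into clusters of the types

$$A_k,\ B_k,\ D_k,\ E_6,\ E_7,\ E_8,\ F_4,\ H_3,\ H_4,\ I_2(k),$$

and different clusters vary freely. Part 3 says that the covariate in (1) always forms a cluster on its own, of type $A_1$. Rankings of $k+1$ items give type $A_k$. The example of Section 2.3 has type $A_2$ and attains equality in (5).

### 3.3. Estimation and sparsity

We now recover index covariates from the adjacency matrix. Put $L=n\rho_n/\log n$. We assume that, for some unknown $c>0$ and $\omega\ge1$,

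$$\mu\{v:d(u,v)\le t\}\ge c\,t^\omega\qquad\text{for all }u\in\mathcal X,\ 0<t\le1.\tag{6}$$

This holds in every SBM. It also holds in (2) if $h$ and $B$ are Lipschitz, $\mathcal T$ is a cube, and $\mu$ has a density bounded below.

Fix $\gamma\in(0,1)$. An index covariate is *$\gamma$-regular* if $|\phi_a(y)-y|\ge\gamma$ and all difference quotients of the $\phi_a$ lie in $[\gamma,1/\gamma]$. If $h$ has a continuous positive derivative, every covariate in (2) is $\gamma$-regular for small $\gamma$.

Let $\mathcal F_\varepsilon$ be the set of functions $\psi:[0,1]\to\mathbb R$ with difference quotients in $[\gamma,1/\gamma]$ and $\gamma\le\varepsilon(y-\psi(y))\le1$. Consider a symmetric function $M$ with values in $[0,1]$, a partition $Z$ of its index set into $m\ge2$ classes, and $\psi\in\mathcal F_\varepsilon^m$. Let $M^\psi$ be obtained by applying $\psi_a$ to the entries with both arguments in class $a$. Define

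$$\Delta(M,Z)=\min_{\varepsilon,\psi}\ \max_{u,\,b}\ \min_{u':Z_{u'}=b}\ \max_v\,\big|M^\psi(u,v)-M^\psi(u',v)\big|.$$

Thus $\Delta$ is small if, after a monotone effect is removed, every node has a near twin in every class. The estimator has three steps.

1. Compute the estimate $\widehat W$ of the matrix $(W(U_i,U_j))$ given in Lemma A.4.
2. Join $i$ and $i'$ if $\max_j|\widehat W_{ij}-\widehat W_{i'j}|\le\gamma/2$, and find the connected components.
3. Output every partition $Z$ into at least two unions of components for which $\Delta(\widehat W,Z)\le\delta_n:=(\log L)^{-1/2}$. In computing $\Delta$, restrict each $\psi_a$ to a $\delta_n/4$-net of $\mathcal F_\varepsilon$ in the uniform norm.

**THEOREM 3. Exact recovery.** *Suppose that (6) holds and $n\rho_n/\log n\to\infty$. With probability tending to one, the estimator runs in time polynomial in $n$ and outputs exactly the partitions $i\mapsto Z_{U_i}$, where $Z$ ranges over the $\gamma$-regular index covariates of $W$.*

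The proof is in Appendix A.3.

In model (2) with irreducible $B$ and $\gamma$-regular covariates, the output is therefore the full covariate matrix, up to labels. Any statistic computed from it equals, with probability tending to one, the statistic computed from the true covariates. Its limit distribution is then unchanged. This applies in particular to the estimators of Mele et al. (2023), under their conditions.

The degree condition cannot be weakened. If $n\rho_n/\log n$ stays bounded along a subsequence, take one latent block, a balanced binary covariate and a small enough $\beta$. This model lies below the exact recovery threshold of Abbe, Bandeira and Hall (2016).

### 3.4. Practical details for blockmodels

In an SBM, neither $\gamma$ nor a search over partitions is needed. Being an index covariate depends only on the ordering of the entries of $W$. By Lemma A.4, the blocks and this ordering are recovered by treating entries of $\widehat W$ within $\delta_n$ as tied.

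Now guess a sign $\varepsilon$ and two blocks $u,u'$ in one fiber. The level of $u$ must be

$$S=\{v:\varepsilon(W(u,v)-W(u',v))>0\}.$$

The map $\phi_{Z_u}$ must be the increasing bijection from the values of $W$ on $S^c\times S$ to those on $S\times S$. It identifies the whole fiber of $u$, and the same sign comparison then gives the other levels. Each candidate is checked against (3) by sorting. All index covariates are thus listed in time polynomial in $N$.

Detecting a binary interactive covariate, by contrast, is at least as hard as graph isomorphism. Take two graphs of the same odd order. Let $W$ equal $1$ on the diagonal, $3/4$ on edges, $1/2$ on non-edges within a graph, and $1/4$ between the graphs. An isomorphism gives a split satisfying (4). Conversely, exchanging the two levels of such a split preserves $W$ and is an involution without fixed points. Since the orders are odd, it must exchange the two graphs.

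## 4. Conclusion

In the single-index blockmodel, recorded covariates supply the names of the traits, while the traits themselves are determined by the network. Without the index restriction, a network can admit several incompatible accounts, whose joint range is described by a finite reflection group.

Our results concern a correctly specified model, and Theorem 3 is asymptotic for a fixed kernel. We have not studied finite-sample performance, effects that shrink with $n$, or continuous covariates.

## Appendix A. Proofs

### A.1. Proof of THEOREM 1

Consider a split satisfying (3). Write $\sigma_bu$ for the point of level $b$ in the fiber of $u$. A *$Z$-pair* is an ordered pair of distinct points in one fiber. Three facts follow from (3).

**(P1)** For a $Z$-pair $(u,u')$ and any $v$,
$$\operatorname{sgn}\big(W(u,v)-W(u',v)\big)=\varepsilon\big(\mathbf 1\{Z_v=Z_u\}-\mathbf 1\{Z_v=Z_{u'}\}\big).$$

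**(P2)** We have $W(\sigma_bu,v)=F(W(u,v))$, where $F$ is strictly increasing and depends only on $(b,Z_u,Z_v)$.

**(P3)** Two points of the same level are equal if their rows agree on any one level. Indeed, they then have the same row of $V$, hence the same row of $W$.

**LEMMA A.1.** *Consider two splits satisfying (3), with covariates $Z$ and $Y$. Either each covariate is constant on the fibers of the other, or the two splits have the same sign, levels and fibers.*

*Proof.* **Step 1: one pair decides the case.** Suppose some $Y$-pair $(v,v')$ has $Z_v=Z_{v'}$. By (P2) for $Z$, the sign of $W(u,v)-W(u,v')$ is constant as $u$ runs through a $Z$-fiber. By (P1) for $Y$, this sign equals $\varepsilon_Y$ exactly when $Y_u=Y_v$. Hence the level $\{Y=Y_v\}$ is a union of $Z$-fibers.

In particular, $Y$ is constant on the $Z$-fiber of $v$. For every $a$, this fiber contains a $Z$-pair $(w,w')$ with $Z_w=a$ and $Y_w=Y_{w'}$. The same argument with the roles exchanged shows that every level of $Z$ is a union of $Y$-fibers. All $Y$-pairs now satisfy our initial supposition, so every level of $Y$ is a union of $Z$-fibers. This is the first alternative.

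By symmetry, we may assume from now on that every $Y$-pair changes $Z$ and every $Z$-pair changes $Y$.

**Step 2: the signs agree.** Suppose $\varepsilon_Z=1$ and $\varepsilon_Y=-1$, and fix $v$. The set $C=\{u:Z_u\ne Z_v,\ Y_u\ne Y_v\}$ is compact. It is nonempty, since it contains the other points of the $Z$-fiber of $v$. Let $u$ minimize $W(\cdot,v)$ on $C$.

Move along the $Y$-fiber of $u$ to the point $u'$ with $Y_{u'}=Y_v$. Then $W(u',v)<W(u,v)$ by (P1), and $Z_{u'}\ne Z_u$. Next move along the $Z$-fiber of $u'$ to the point $u''$ with $Z_{u''}=Z_u$. Then $W(u'',v)\le W(u',v)$ and $Y_{u''}\ne Y_v$. So $u''\in C$ has a smaller value than $u$, a contradiction.

**Step 3: the levels agree.** Let $\varepsilon$ be the common sign, and fix $v$. Let $C'$ be the compact set of points that agree with $v$ in exactly one of $Z,Y$. If $C'$ is nonempty, let $u$ maximize $\varepsilon W(\cdot,v)$ on it, say with $Z_u=Z_v$ and $Y_u\ne Y_v$. Moving along the $Y$-fiber of $u$ to level $Y_v$ increases $\varepsilon W(\cdot,v)$. It also changes $Z$, so the new point lies in $C'$, a contradiction. Thus $C'$ is empty for every $v$, and we may label the levels so that $Z=Y$.

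**Step 4: the fibers agree.** Use primes for the second split. Fix $a\ne b$ and let $g=\sigma'_a\sigma_b$, a homeomorphism of level $a$. For $u,v$ in this level, (P2) gives $W(gu,v)=F(W(u,v))$ for one strictly increasing $F$. By symmetry of $W$, we get $W(gu,v)=W(u,gv)$.

Fix $u$. For each $v$, the sequence $W(g^ku,v)=F^k(W(u,v))$ is monotone and bounded, so it converges. The convergence is uniform in $v$ because rows are 1-Lipschitz on a compact space. Therefore

$$W(gu,v)-W(u,v)=W(g^{k+1}u,g^{-k}v)-W(g^ku,g^{-k}v)\longrightarrow0 .$$

By (P3), $gu=u$. Hence $\sigma_b=\sigma'_b$ on level $a$. ∎

*Part 1.* If two splits have the same levels, the first alternative of the lemma is impossible. Their signs and fibers therefore agree, and these determine $V$ and the $\phi_a$.

*Part 2.* Distinct covariates $Z,Y$ satisfy the first alternative. Let $\sigma_b$ and $\pi_c$ be their moves along fibers. We show that these commute.

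By (3), $W(\pi_cw,v)=W(w,\pi_cv)$ whenever $Y_w=Y_v$. Fix $u$, take any $v$ with $Y_v=Y_u$, and let $F$ be the map in (P2) for $(b,Z_u,Z_v)$. Since $\pi_c$ preserves $Z$ and $\sigma_b$ preserves $Y$,

$$W(\pi_c\sigma_bu,v)=W(\sigma_bu,\pi_cv)=F\big(W(u,\pi_cv)\big)=F\big(W(\pi_cu,v)\big)=W(\sigma_b\pi_cu,v).$$

By (P3) for $Y$, $\pi_c\sigma_bu=\sigma_b\pi_cu$.

Now write $\sigma^t_b$ for the moves of $Z^t$. Let $\mathcal T=\{Z^1=\dots=Z^r=1\}$ and $\tau_u=\sigma^1_1\cdots\sigma^r_1u$. The map $(\tau,Z^1,\dots,Z^r)$ is continuous and has the continuous inverse $(w,z)\mapsto\sigma^1_{z_1}\cdots\sigma^r_{z_r}w$. In these coordinates, $\sigma^t_b$ changes only $Z^t$.

*Part 3.* By part 2, the function
$$h^{-1}(W(u,v))-\sum_t\beta_{t,Z^t_u}\mathbf 1\{Z^t_u=Z^t_v\}$$
is unchanged when $u$ or $v$ moves along a fiber of any $Z^t$. It is therefore a function $B(\tau_u,\tau_v)$. The rows of $B$ are distinct because those of $W$ are.

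*Part 4.* Let $Y$ be an index covariate distinct from those in (2). By Lemma A.1, the slice $\{Z^1=\dots=Z^r=1\}$ is a union of $Y$-fibers. So $Y$ is an index covariate of the restriction of $W$ to this slice, which is $h(B+\sum_t\beta_{t,1})$. Then $Y$ is an index covariate of $B$, a contradiction.

Two representations with irreducible latent parts thus have the same covariates. By part 1 they have the same fibers, hence the same latent types. Given $h$, the $\phi_a$ determine the coefficients, and then $B$. ∎

### A.2. Proof of THEOREM 2

An *automorphism* is a bijection $g$ of $\mathcal X$ with $W(gu,gv)=W(u,v)$. The automorphisms form a closed subgroup of the compact isometry group of $(\mathcal X,d)$. Averaging any probability measure of full support over Haar measure gives an invariant probability measure $\nu$ of full support. In an SBM we take $\nu$ uniform.

Let $T$ be the integral operator with kernel $W$ on $L^2(\nu)$. For $\lambda\ne0$, its eigenspace $E_\lambda$ is finite-dimensional and consists of continuous functions. Each automorphism acts by the orthogonal map $f\mapsto f\circ g$, which commutes with $T$.

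For a split satisfying (4), the *swap* $s_{ab}$ exchanges levels $a$ and $b$ within every fiber. It is an automorphism. Write $\chi_{ab}=\mathbf 1\{Z=a\}-\mathbf 1\{Z=b\}$.

**LEMMA A.2.** *Each interactive covariate $Z$ has an eigenvalue $\lambda_Z\ne0$ and unit vectors $\alpha_{ab}=p(\tau)\chi_{ab}\in E_{\lambda_Z}$, called its roots, where $p$ is continuous and positive. The eigenvalue and the roots do not depend on the split. For $f\in E_\lambda$ with $|\lambda|\ge|\lambda_Z|$,*

$$f\circ s_{ab}=f-2\langle f,\alpha_{ab}\rangle\alpha_{ab}.\tag{A.1}$$

*Proof.* By invariance, $\nu$ is the product of a measure $\nu_0$ on $\mathcal T$ and the uniform measure on $[m]$. The functions that are odd under $s_{ab}$ are those of the form $f_0(\tau)\chi_{ab}$. By (4), $T$ acts on $f_0$ as the integral operator with kernel $D/m$ on $L^2(\nu_0)$.

We use the Perron–Frobenius theorem in the form due to Jentzsch (1912). For a strictly positive continuous symmetric kernel, the top eigenvalue is simple, has a positive eigenfunction, and exceeds every other eigenvalue in modulus. Apply this to $\varepsilon D/m$. Let $p$ be the eigenfunction, and let $\lambda_Z$ be $\varepsilon$ times the eigenvalue.

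For $f\in E_\lambda$, the function $f-f\circ s_{ab}$ is odd and lies in $E_\lambda$. If $|\lambda|\ge|\lambda_Z|$, it is therefore a multiple of $\alpha_{ab}$. Its inner product with $\alpha_{ab}$ is $2\langle f,\alpha_{ab}\rangle$, which gives (A.1).

Finally, the spectral projections of $\chi_{ab}$ are odd, and $\langle\chi_{ab},\alpha_{ab}\rangle>0$. So $\lambda_Z$ is the eigenvalue of largest modulus at which $\chi_{ab}$ has a nonzero projection, and $\alpha_{ab}$ is that projection, normalized. This description involves only the partition. ∎

**LEMMA A.3.** *If $Z$ has $m\ge3$ levels, its roots are orthogonal to those of every other interactive covariate $Y$.*

*Proof.* We may assume $\lambda_Y=\lambda_Z$. The roots of $Z$ span the same space $H$ as the functions $f_a=p(\tau)(\mathbf 1\{Z=a\}-1/m)$. Suppose a root $\zeta_{cc'}$ of $Y$, with swap $s$, is not orthogonal to $H$. The vector $y=(\langle f_a,\zeta_{cc'}\rangle)_{a\le m}$ is then nonzero and has sum zero.

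Take $u$ with $Y_u=c$, so that $\zeta_{cc'}(u)>0$. By (A.1), $f_a(u)-f_a(su)=2\zeta_{cc'}(u)y_a$. Up to a positive factor and an additive constant, $y$ therefore equals

$$p(\tau_u)\,e_{Z_u}-p(\tau_{su})\,e_{Z_{su}},$$

where the $e_a$ are the coordinate vectors. If $Z_u\ne Z_{su}$, this vector takes three distinct values, and $Z_u$ is the position of its maximum. Otherwise it takes two values, and $Z_u$ is the only position whose value is not repeated. In both cases $y$ determines $Z_u$. So $Z$ is constant on the level $\{Y=c\}$.

The same holds for level $c'$. For any further level $c''$, we have $\zeta_{cc'}=\zeta_{c''c'}-\zeta_{c''c}$, so one of these two roots is not orthogonal to $H$. Hence $Z$ is constant on every level of $Y$. Then $Y$ has at least three levels, and exchanging the roles shows that the partitions coincide. ∎

**Step 1: the root system.** Let $\Phi_\lambda$ be the set of roots of the binary covariates with eigenvalue $\lambda$. If $g$ is an automorphism, then $Z\circ g$ is an interactive covariate with roots $\alpha\circ g$. So $\Phi_\lambda$ is preserved by automorphisms, and by (A.1) it is preserved by its own reflections.

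To see that $\Phi_\lambda$ is finite, fix $\alpha\in\Phi_\lambda$. All functions $\alpha\circ g$ have the same minimum modulus, which is positive. Distinct ones have distinct sign functions, by Lemma A.2. They are thus uniformly separated in the supremum norm. They also form a bounded subset of a finite-dimensional space, so the orbit of $\alpha$ is finite.

Choose a basis of $\operatorname{span}\Phi_\lambda$ consisting of roots. The group generated by the reflections acts faithfully on the finite union of their orbits. It is therefore finite, and so is $\Phi_\lambda$. By Lemma A.3, only finitely many covariates with three or more levels have eigenvalue $\lambda$.

Consequently the family $\mathcal C=\{Z:|\lambda_Z|\ge\eta\}$ is finite for each $\eta>0$. These families exhaust the covariates as $\eta\downarrow0$. Let $\Phi$ be the union of the mutually orthogonal sets $\Phi_\lambda$ with $|\lambda|\ge\eta$, and let $E$ be its span. Define $x(u)\in E$ by $\langle f,x(u)\rangle=f(u)$ for $f\in E$. This proves part 1.

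**Step 2: the joint range.** Let $x_\lambda$ be the component of $x$ in $\operatorname{span}\Phi_\lambda$. Equation (A.1) and Lemma A.3 give the following rule.

**(M)** A swap of $Z$ leaves unchanged every other covariate $Y$ with $|\lambda_Y|\ge|\lambda_Z|$, unless both are binary and $\lambda_Y=\lambda_Z$. A swap of a binary $Z$ reflects $x_{\lambda_Z}$ in the mirror of $Z$.

Start from any point and treat the eigenvalues in order of decreasing modulus, breaking ties arbitrarily. At the eigenvalue $\lambda$, use swaps to move $x_\lambda$ to any desired chamber and the non-binary covariates to any desired levels. By (M), earlier choices are not disturbed. Every combination is therefore reached.

Automorphisms permute $\mathcal C$, so they permute the cells of its joint partition. We have just shown that they do so transitively. In an SBM, the $|\Gamma|m_1\cdots m_q$ cells thus have equal size. This proves part 2.

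**Step 3: index covariates.** Let $Z$ be as in part 3, with $\phi=\phi_1=\phi_2$. Its split in (3) also satisfies (4). Let $s$ be the corresponding swap and $\alpha$ a root.

Suppose another mirror is not perpendicular to $\alpha^\perp$. The roots in the plane spanned by the two normals define $k\ge3$ equally spaced mirrors. One of these roots, $\zeta$, satisfies $\theta:=-\langle\alpha,\zeta\rangle=\cos(\pi/k)\ge1/2$. Let $t$ be a swap for $\zeta$, and let $\varepsilon$ be its sign. By part 2, some $u$ has $\alpha(u)>0$ and $\zeta(u)>0$. The two roots have the same eigenvalue, so (A.1) gives

$$\zeta(su)=\zeta(u)+2\theta\alpha(u)>0,\qquad \zeta(stu)=(4\theta^2-1)\zeta(u)+2\theta\alpha(u)>0 .$$

Thus $u$, $su$ and $stu$ lie in the same level of the covariate $\operatorname{sgn}\zeta$. Applying (4) twice,

$$\varepsilon W(u,su)>\varepsilon W(tu,su)=\varepsilon W(u,stu)>\varepsilon W(tu,stu).$$

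But $W(w,sw)=\phi^{-1}(W(w,w))$ takes the same value at $w=u$ and $w=tu$. This contradiction proves part 3.

**Step 4: the bound (5).** Fix $v$ and a family $\mathcal C$. Call $u$ *favorable* for $Z$ if $Z_u=Z_v$ when $\varepsilon_Z=1$, or if $Z_u\ne Z_v$ when $\varepsilon_Z=-1$. At a favorable point, some swap of $Z$ lowers $W(\cdot,v)$ by at least $\min|D_Z|$. At an unfavorable point, some swap raises it. A maximizer $u_0$ of $W(\cdot,v)$ is therefore favorable for every covariate.

Start at $u_0$, and now treat the eigenvalues in order of increasing modulus. At the eigenvalue $\lambda$, first apply one lowering swap for each non-binary covariate. Then take a generic segment from the chamber of $x_\lambda$ to the opposite chamber. It crosses each mirror of $\Phi_\lambda$ once, one at a time. Apply the corresponding swaps in that order, so that $x_\lambda$ visits the same chambers.

By (M), each covariate still has its value at $u_0$ when its turn comes. The total decrease of $W(\cdot,v)$ is thus at least $\sum_{Z\in\mathcal C}\min|D_Z|$. Letting $\eta\downarrow0$ gives (5).

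**Step 5: the converse.** Given $\Gamma$, let $\mathcal X$ be the orbit of a unit vector lying on no mirror, and put $W(u,v)=(1+\langle u,v\rangle)/2$. This is a dot product kernel with $|\Gamma|$ blocks, one in each chamber.

For a root $\alpha$ of $\Gamma$, let $\tau_u$ be whichever of $u$ and its mirror image lies on the positive side. Then $\operatorname{sgn}\langle\alpha,u\rangle$ satisfies (4) with $D=\langle\alpha,\tau_u\rangle\langle\alpha,\tau_v\rangle>0$. Since $D$ has rank one, the root in Lemma A.2 is proportional to $u\mapsto\langle\alpha,u\rangle$. On the span of these linear functions, the swaps act as the reflections of $\Gamma$.

These covariates already separate all points of $\mathcal X$. By part 2, a further mirror or a non-binary covariate would split one of their cells. So there are no others. ∎

### A.3. Proof of THEOREM 3

Call a quantity *small* if, for some $\kappa>0$, it is $O(L^{-\kappa})$ with probability tending to one, uniformly over the node indices. Constants may depend on $W$ and $\mu$. Note that $L\le n$ for $n\ge3$.

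**LEMMA A.4.** *Under the assumptions of Theorem 3, the distance from any point of $\mathcal X$ to $\{U_1,\dots,U_n\}$ is uniformly small. A symmetric matrix $\widehat W\in[0,1]^{n\times n}$ for which $\max_{i,j}|\widehat W_{ij}-W(U_i,U_j)|$ is small can be computed in polynomial time, without knowledge of $c$ or $\omega$.*

*Proof.* Divide the nodes into three nearly equal folds. Every pair avoids some fold, so it suffices to fix a fold $I$, of size $k$, and estimate the entries indexed by its complement $J$.

Write $\mathbf W=(W(U_i,U_j))$ and $R=A/\rho_n-\mathbf W$. The matrix Bernstein inequality (Tropp, 2012) gives $\|A-\mathbb E[A\mid U]\|\le C\sqrt{n\rho_n\log n}$ with probability tending to one. On this event $\|R\|\le C'nL^{-1/2}$.

By (6), $\mathcal X$ has $t$-nets of size $O(t^{-\omega})$. Put $q=\lceil nL^{-1/4}\rceil$ and $t=L^{-1/(5\omega)}$. A Chernoff bound over a $t/2$-net shows that, with probability tending to one, every ball of radius $t$ contains $U_j$ for at least $q$ indices $j\in J$. This proves the first claim.

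**Step 1: spectral truncation.** Let $\ell=\lceil L^{1/2}\rceil$. Let $\widetilde W$ be the best rank-$\ell$ approximation of $A_{II}/\rho_n$ in Frobenius norm. Replacing each row of $\mathbf W_{II}$ by the row of the nearest point in a net of at most $\ell$ points gives a matrix $W_0$ of rank at most $\ell$. For a suitable net, $\|W_0-\mathbf W_{II}\|_F/n$ is small. Optimality of $\widetilde W$ gives

$$\|\widetilde W-\mathbf W_{II}\|_F^2\le\|W_0-\mathbf W_{II}\|_F^2+2\sqrt{2\ell}\,\|R\|\,\|\widetilde W-W_0\|_F .$$

By the triangle inequality,

$$\|\widetilde W-\mathbf W_{II}\|_F\le\|W_0-\mathbf W_{II}\|_F+2\sqrt{2\ell}\,\|R\|,$$

and the right side divided by $n$ is small. We now clip the entries of $\widetilde W$ to $[0,1]$, which does not increase the error.

**Step 2: distances.** Define

$$G_u(v)=\int W(u,w)W(w,v)\,d\mu(w),\qquad d_2(u,u')=\|G_u-G_{u'}\|_{L^2(\mu)}.$$

For $i\in J$, put $\widehat G_i=\widetilde WA_{Ii}/(k\rho_n)$. Let $|\cdot|$ denote the Euclidean norm on $\mathbb R^I$ divided by $\sqrt k$.

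Condition on $U$ and $A_{II}$. By Bernstein's inequality, every coordinate of $\widehat G_i-\widetilde W\mathbf W_{Ii}/k$ is $O(L^{-1/2})$. By Step 1, $|(\widetilde W-\mathbf W_{II})\mathbf W_{Ii}/k|$ is small. By Hoeffding's inequality, coordinate $j$ of $\mathbf W_{II}\mathbf W_{Ii}/k$ is within $O(\sqrt{\log n/n})$ of $G_{U_i}(U_j)$. The same bound holds between $k^{-1}\sum_{j\in I}(G_{U_i}-G_{U_{i'}})^2(U_j)$ and $d_2(U_i,U_{i'})^2$. After union bounds, $|\widehat G_i-\widehat G_{i'}|-d_2(U_i,U_{i'})$ is small.

Clearly $d_2\le d$. For a reverse bound, (6) implies $\|f\|_2^2\ge c'\|f\|_\infty^{\omega+2}$ for every 2-Lipschitz $f$ with $|f|\le1$. Apply this to $f=W(u,\cdot)-W(u',\cdot)$ and to $F=G_u-G_{u'}$. Since $F(u)-F(u')=\|f\|_2^2$, we obtain $d\le Cd_2^{\,\kappa}$ for some $\kappa>0$.

**Step 3: smoothing.** Let $\mathcal N_i$ consist of the $q$ indices $i'\in J$ with the smallest values of $|\widehat G_i-\widehat G_{i'}|$. At least $q$ sample points indexed by $J$ lie within distance $t$ of $U_i$. By Step 2, $d(U_i,U_{i'})$ is therefore small for all $i'\in\mathcal N_i$.

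Let $\widehat W_{ij}$ be the average of $A/\rho_n$ over $\mathcal N_i\times\mathcal N_j$, clipped to $[0,1]$. The corresponding average of $\mathbf W$ differs from $W(U_i,U_j)$ by a small amount. The average of $R$ is at most $\|R\|/q=O(L^{-1/4})$ in modulus. ∎

**LEMMA A.5.** *A partition $Z$ of $\mathcal X$ into at least two open classes has $\Delta(W,Z)=0$ if and only if it is a $\gamma$-regular index covariate. In that case, $Z_u\ne Z_w$ implies $d(u,w)\ge\gamma$.*

*Proof.* Let $Z$ be $\gamma$-regular. Extend each $\phi_a^{-1}$ to $[0,1]$, linearly across the gaps of its domain and with slope one outside. This gives $\psi_a\in\mathcal F_\varepsilon$ with $W^\psi(u,v)=V(\tau_u,\tau_v)$. Hence $\Delta(W,Z)=0$.

Conversely, suppose $\Delta(W,Z)=0$. The minimum is attained at some $\psi$ because $\mathcal F_\varepsilon$ is compact. Let $\tau_u$ be the row $W^\psi(u,\cdot)$. All classes have the same set $\mathcal T$ of rows, so $(\tau,Z)$ is a continuous surjection onto $\mathcal T\times[m]$. It is injective because $(\tau_u,Z_u)$ determines $W(u,\cdot)$, and so it is a split. By symmetry, $W^\psi(u,v)$ is a function of $(\tau_u,\tau_v)$. Thus (3) holds with $\phi_a=\psi_a^{-1}$, and $Z$ is $\gamma$-regular.

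For the last claim, take a $Z$-pair $(v,v')$ with $Z_v=Z_u$ and $Z_{v'}=Z_w$. Then $\varepsilon(W(u,v)-W(u,v'))\ge\gamma$ and $\varepsilon(W(w,v)-W(w,v'))\le-\gamma$. Subtracting gives $2d(u,w)\ge2\gamma$. ∎

We can now prove the theorem. By Lemma A.4, there is a sequence $e_n=o(\delta_n)$ such that, with probability tending to one, the sample is $e_n$-dense and all entries of $\widehat W$ have error at most $e_n$. We work on this event, with $n$ large.

The distance used in step 2 of the estimator is within $4e_n$ of $d(U_i,U_{i'})$. Nodes at distance at most $\gamma/3$ are therefore joined, and nodes at distance at least $\gamma$ are not. In particular the number of components is bounded. By Lemma A.5, every $\gamma$-regular covariate is among the candidates of step 3.

Let $\mathcal P$ be the set of partitions of $\mathcal X$ into at least two classes that never separate points at distance at most $\gamma/4$. Their classes are open. The set $\mathcal P$ is finite, since its members are determined by their restrictions to a finite $\gamma/4$-net. Every candidate extends to a member of $\mathcal P$: give each point the class of any sample point within distance $e_n$.

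Let $Z\in\mathcal P$. If $d(u,U_i)\le e_n$ and $d(v,U_j)\le e_n$, then $|\widehat W^\psi_{ij}-W^\psi(u,v)|\le3e_n/\gamma$ for every $\psi$. Hence

$$|\Delta(\widehat W,Z)-\Delta(W,Z)|\le6e_n/\gamma .$$

Restricting $\psi$ to the net increases $\Delta(\widehat W,Z)$ by at most $\delta_n/2$. Every $\gamma$-regular covariate is therefore accepted. By Lemma A.5, the finitely many other members of $\mathcal P$ have $\Delta(W,Z)>0$, so they are rejected once $\delta_n$ is small enough.

Finally, the number of candidates and the number of their classes are bounded. The net can be taken of size $\exp(O(1/\delta_n))=\exp(O(\sqrt{\log n}))$, because $\mathcal F_\varepsilon$ is a bounded set of Lipschitz functions on an interval. The running time is therefore polynomial in $n$. ∎
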